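# POSTERIOR SPLIT: OPTIMAL GENERALIZATION ASSESSMENT UNDER HIDDEN NEAR-DUPLICATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Near-duplicate records make a random train–test split optimistic. Splitting by source solves the problem, but the sources are often unrecorded, as is the geometry in which their records are close. We show that the sources need not be identified. Posterior Split chooses a similarity model by conditional likelihood against an unlabelled batch from the target population, draws a grouping from that model, and splits by the drawn groups. Suppose that one of $e^L$ candidate models is correct and that a source emits at most $g$ records. Then, for every learner, the error on $m$ test records estimates the risk on new sources to within $O(\sqrt{g(1+L)/m})$. The bound is uniform over the baseline distribution of the records and holds even when the groups cannot be recovered. It extends to misspecified candidates and gives a fast rate for model selection. For large candidate families, no splitting rule has a better rate. Without the unlabelled batch, no estimator based on $n$ records has worst-case error of smaller order than $1/\log n$. When sources overlap, accuracy can even force a split to place a linear number of true duplicate pairs on opposite sides.

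## 1 INTRODUCTION

A test set is meant to stand in for data that the model has not yet met. It fails in this role when several records come from one patient, molecular scaffold or experimental setting, and some of them are used for training (Roberts et al., 2017; Kapoor & Narayanan, 2023). When the sources are unrecorded, the usual remedy is to keep similar records on the same side of the split.

Hilbert Split (Anonymous, 2027) points to a basic difficulty with this remedy. Related records may be close in only a few unknown coordinates, so the geometry must itself be learned. That paper seeks a test set that is both representative and separated in a learned geometry. Its theorems concern a summary fixed before the split, and its evidence on fitted models is empirical. Two questions remain.

1. **Validity with hidden sources.** Can a split that knows neither the sources nor their geometry assess an arbitrary fitted model almost as well as a split by source?
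2. **The role of separation.** Unrelated records can also be close. Which close pairs should be allowed to cross the split, and what information is needed to decide?

We answer the first question by sampling a grouping instead of estimating one. A grouping drawn from the correct posterior may be largely wrong, yet it has the same joint law with the records as the true grouping. To choose the geometry, we use an unlabelled batch from new sources and ask which candidate best explains the boundary between the two batches. The unknown distribution of the records cancels from this comparison. Our main theorem shows that the resulting split is valid whether or not the correct candidate is selected. Three lower bounds then show that its rate is optimal, that the unlabelled batch is needed, and that separation alone is the wrong objective.

The closest work is ReLaG (Lavertu et al., 2026), which also models latent sources and uses unlabelled production data. It tunes a threshold for a given distance and splits by detected communities. Its authors note that independence permits chance similarities. Its justification treats the communities as the true groups, and its accuracy is studied empirically. DataSAIL minimizes similarity across the split (Joeres et al., 2025). Milà et al. (2022) match nearest-neighbor distances to those of the prediction sites, and Wadoux et al. (2021) show empirically that separation can be pessimistic. Existing theory uses an approximate clustering with independent errors (Barnes & Dubrawski, 2019), a covariance model (Rabinowicz & Rosset, 2022), or a loss that is Lipschitz in a known metric (Burt et al., 2025). To our knowledge, there was no finite-sample guarantee for arbitrary learners when the geometry is unknown and the groups are not recoverable.

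Several ingredients are borrowed. Posterior groupings are standard in record linkage (Steorts et al., 2016). Splitting through a conditional law that is free of the unknown parameter is the principle of data thinning (Neufeld et al., 2024; Dharamshi et al., 2025). Conditioning on pooled locations to remove a baseline intensity is due to Diggle & Rowlingson (1994). Our analysis uses code-length penalties (Barron & Cover, 1991) and a shadow-sample argument (see Catoni, 2007).

Section 2 defines the split and states the main theorem. Section 3 applies it to unknown geometries, section 4 discusses computation, and section 5 gives the lower bounds. All proofs are in appendix A.

## 2 STATISTICAL PROPERTIES OF POSTERIOR SPLIT

Records $Z=(X,Y)$ lie in a standard Borel space $\mathcal Z=\mathcal X\times\mathcal Y$, and all maps are measurable. We observe a finite labelled *development batch* $D$ and the predictors of a *reference batch* $U$. No source labels are observed in either batch.

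**Standing assumption.** The reference batch is independent of $D$. It is the union of a fixed or Poisson number of iid groups, each of at most $g$ records.

Let $k=\mathbb E|U|$, and define the target law $P$ by $\mathbb E\sum_{i\in U}\phi(Z_i)=kP\phi$. Thus $P$ is the law of a record from a new source. Fix $\rho\in(0,1]$, and let $m=\rho k$ be the intended test size. When the two batches have the same law, $\rho$ is the test fraction.

Write $R$ and $T$ for the training and test sets. A *learner* maps the unordered training records and an independent seed to a predictor, with loss function $\ell_R:\mathcal Z\to[0,1]$. We compare its risk $P\ell_R$ with its test error
$$\bar\ell_T=|T|^{-1}\sum_{i\in T}\ell_R(Z_i),$$
taken to be zero if $T$ is empty. The learner need not be stable or smooth.

### 2.1 BLOCK SCORES AND SAMPLED GROUPS

A *block score* $w$ is a nonnegative symmetric function on lists of one to $g$ predictor vectors, extended by zero to longer lists. For a set $S$ of records, let
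$$G_w(S)=\sum_{\pi}\prod_{B\in\pi}w(X_B),\qquad G_w(\varnothing)=1,$$
where $\pi$ ranges over the partitions of $S$. Expanding the products gives
$$G_{u+v}(S)=\sum_{T\subseteq S}G_u(S\setminus T)\,G_v(T).\tag{1}$$

Let $\mu$ be a $\sigma$-finite *baseline measure* on $\mathcal Z$. In the cluster model $\mathrm{CP}(w,\mu)$, the groups of size $j$ form a Poisson process with intensity $w(x_1,\dots,x_j)\,\mu^{\otimes j}/j!$, independently over $j$. Only the union of the groups is observed. The expected number of groups, denoted $\|w\|_\mu$, is assumed finite.

The score describes which records tend to share a source. The measure $\mu$ carries the baseline distribution of the predictors and the whole conditional law of the response. It is unrestricted and is never estimated.

A *candidate* is a pair $\theta=(w,v)$ of block scores with $w\ge\rho v$. The score $w$ describes $D$, and $v$ describes $U$. The main case is $v=w$. The *$\theta$-split* draws a partition $\pi$ of $D$ with probability
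$$\prod_{B\in\pi}w(X_B)\big/G_w(D).\tag{2}$$
It then sends each block to $T$ independently with probability $\rho v(X_B)/w(X_B)$, and the other blocks to $R$. If $G_w(D)=0$, it returns $R=D$.

**Proposition 2.1 (Known score).** *If $D\sim\mathrm{CP}(w,\mu)$, the $\theta$-split returns independent sets $R\sim\mathrm{CP}(w-\rho v,\mu)$ and $T\sim\mathrm{CP}(\rho v,\mu)$. For $v=w$, the pair $(R,T)$ has exactly the law of a random split by true source.*

### 2.2 CONCENTRATION BOUNDS WITH AN UNKNOWN SCORE

Number the $N$ records of the two batches in uniformly random order, and call the resulting list $W$. We identify $D$ and $U$ with complementary subsets of $[N]$. A candidate assigns to each possible position $S\subseteq[N]$ of the reference batch the probability
$$q_\theta(S)=\frac{G_w([N]\setminus S)\,G_v(S)}{G_{w+v}([N])}.\tag{3}$$
These numbers depend only on the predictors, and they sum to one by (1). If the denominator vanishes, set $q_\theta\equiv0$.

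Fix a countable family $\Theta$ of candidates, with code lengths $L_\theta$ satisfying $\sum_\theta e^{-L_\theta}\le1$. For a finite family one can take $L_\theta=\log|\Theta|$. *Posterior Split* is the $\widehat\theta$-split, where
$$\widehat\theta\in\arg\max_{\theta\in\Theta}\ q_\theta(U)\,e^{-2L_\theta},\tag{4}$$
with ties broken in a fixed order.

To allow for misspecification, we say that $\theta$ *fits at level* $(\kappa,\eta)$, with $\kappa\ge0$, if there is an event $E$ of probability at least $1-\eta$ such that
$$\mathbb P\big(E\cap\{U=S\}\mid W\big)\le e^\kappa q_\theta(S)\qquad\text{for all }S\subseteq[N],\text{ almost surely}.\tag{5}$$
The event may involve the data and the hidden sources, but not the randomization of the split or the learner. If $D\sim\mathrm{CP}(w,\mu)$ and $U\sim\mathrm{CP}(v,\mu)$ for some $\mu$, we call $\theta$ *correct*. A correct candidate fits at level $(0,0)$, by proposition 3.1.

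**Theorem 2.2 (Assessment and selection).** *Suppose that some $\theta\in\Theta$ fits at level $(\kappa,\eta)$. Let $(R,T)$ be the output of Posterior Split, and let $\delta\in(0,1)$.*

*(a) Put*
$$\varepsilon=\sqrt{\frac{g\{\kappa+2L_\theta+2\log(8/\delta)\}}{m}},$$
*and suppose that $\varepsilon\le1/10$. For every learner, with probability at least $1-\eta-\delta$,*
$$|\bar\ell_T-P\ell_R|\le5\varepsilon\qquad\text{and}\qquad\big||T|-m\big|\le5\varepsilon m.\tag{6}$$

*(b) Let $Y\in[0,1]$, and let any $M$ learners produce $[0,1]$-valued predictors $f_1,\dots,f_M$ from $R$. Let $\mathcal E_j=P(f_j-f_0)^2$, where $f_0$ is the regression function under $P$. Let $\widehat\jmath$ minimize the squared error on $T$. For every $\gamma\in(0,1]$, with probability at least $1-\eta-\delta$,*
$$\mathcal E_{\widehat\jmath}\le(1+\gamma)\min_j\mathcal E_j+\frac{180\,g\{\kappa+2L_\theta+2\log(2M/\delta)\}}{\gamma m}.\tag{7}$$

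With known sources, the corresponding worst-case rates are $\sqrt{g/m}$ and $g\log M/m$. Hiding the sources therefore costs only the code length of a correct score. No gap between within-source and between-source distances is required, and no record is discarded. The effective test size is $m/g$. By comparison, when all groups have size $g$, only a fraction $\rho^{g-1}$ of a random test set has no relative in training.

The proof does not show that $\widehat\theta$ is close to $\theta$. Under any candidate, right or wrong, the blocks outside $R$ are divided between $T$ and $U$ by independent coin tosses. A large difference between the test loss and the unobserved reference loss is therefore unlikely under every candidate. By (4) and (5), the actual conditional law is dominated by a weighted sum of these candidate laws. Finally, the reference loss is close to the risk, because $U$ influences training only through $\widehat\theta$.

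## 3 UNKNOWN GEOMETRY

### 3.1 CONDITIONS UNDER WHICH A CANDIDATE FITS

**Proposition 3.1 (Levels of fit).** *Let $\theta=(w,v)$ and $\eta\in(0,1)$.*

*(i) If $\theta$ is correct, it fits at level $(0,0)$.*

*(ii) If the law of $(D,U)$ has density at most $e^c$ with respect to $\mathrm{CP}(w,\mu)\otimes\mathrm{CP}(v,\mu)$ for some $\mu$, then $\theta$ fits at level $(c+\log(1/\eta),\eta)$.*

*(iii) For any law of the data, $\theta$ fits at level $((\mathcal K+1)/\eta,\eta)$, provided that $\mathcal K=\mathbb E\,\mathrm{KL}\{\mathrm{Law}(U\mid W)\,\|\,q_\theta\}$ is finite.*

*(iv) Let the batches be identically distributed Poisson collections of groups, with expected size $n\ge1$ and arbitrary dependence within a group. Fix a symmetric relation on $\mathcal X$. Suppose that, with probability at least $1-\eta$, the pooled batches satisfy both of the following:*

- *any two records of the same source are related;*
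- *the sources that have a record related to a record of another source contain at most $d$ records in total.*

*Put $b=n(2g)^g$. Let $w=v$ equal $b^{|B|-1}$ on pairwise related lists $B$ of length at most $g$, and zero otherwise. Then $\theta$ fits at level $(3+d\log(2bd),\ \eta+e^{-2n})$, where $0\log0=0$.*

Parts (i) and (ii) allow sources to overlap to any degree. Part (iv) allows shared response noise, or any other dependence within a source, when some candidate geometry separates most of the sources. One family $\Theta$ may contain candidates of both kinds, and the user need not know which case holds.

### 3.2 UNKNOWN RELEVANT COORDINATES

**Corollary 3.2 (Irrelevant predictors).** *Let $\mathcal X=[0,1]^p$, and let both batches have the same law, with expected size $n\ge g\ge2$. For each class below there is a finite family $\Theta$ with the following property. For every member of the class and every learner, with probability at least $1-\delta$,*
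$$|\bar\ell_T-P\ell_R|\le C\sqrt{\frac{g\{H+\log(1/\delta)\}}{\rho n}},$$
*where $C$ is an absolute constant.*

*(a) **Diagonal geometry**, with $H=(a+g)\log(pn\Gamma)$. The law is $\mathrm{CP}(w,\mu)$ with $\mu$ arbitrary and*
$$w(x_B)=b_{|B|}\exp\Big\{-\sum_{i\in B}(x_i-\bar x_B)^\top\Omega\,(x_i-\bar x_B)\Big\}.$$
*Here $\Gamma\ge2$, each $b_j$ lies in $\{0\}\cup[1/\Gamma,\Gamma]$, and $\Omega$ is diagonal with entries in $[0,\Gamma]$, at most $a$ of them nonzero.*

*(b) **Jittered pairs**, with $g=2$ and $H=a\log p+\log n$. A batch consists of $n/2$ independent pairs. On an unknown set of $a\ge1$ coordinates, the members of a pair are independent $\mathrm{Unif}[-r,r]^a$ perturbations of a center uniform on $[r,1-r]^a$. The radius $r\in[e^{-n},1/4]$ is unknown, and the other coordinates are independent uniforms. Given the predictors, the responses are drawn independently from an arbitrary conditional law of $Y$ given $X$.*

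Class (b) is the paired design of Anonymous (2027, section 5.4), with independent centers. The bound is uniform in $r$. It therefore covers the regime $nr^a\gtrsim1$, in which a record's mate competes with unrelated neighbors. The exponent of $n$ does not depend on $a$ or $p$.

## 4 ALGORITHM OF POSTERIOR SPLIT

**Algorithm 1** Posterior Split

**Require:** Predictors of $D$ and $U$, candidates $\Theta$, code lengths $L_\theta$, ratio $\rho$

1. Evaluate $q_\theta(U)$ by (3), and select $\widehat\theta=(w,v)$ by (4).
2. Draw a partition $\pi$ of $D$ from (2).
3. Send each $B\in\pi$ to $T$ with probability $\rho v(X_B)/w(X_B)$, and otherwise to $R$.
4. **Return** $(R,T)$.

The algorithm reads no responses and fits no learner, so the split can be fixed before the models are chosen.

For $g=2$ and positive singleton scores, $G_w(S)/\prod_{i\in S}w(X_i)$ is a weighted count of matchings, with edge weights $w(X_i,X_j)/\{w(X_i)w(X_j)\}$. Jerrum & Sinclair (1989) approximate such a count within a factor of two with probability $1-\delta'$, and sample a matching within total variation distance $\delta'$. Their running time is polynomial in $N$, the largest edge weight and $\log(1/\delta')$.

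For finite $\Theta$, these approximations maximize (4) within a factor of 64. The proof of theorem 2.2 then applies with $\kappa+\log64$ in place of $\kappa$, and with the failure probability increased by $(3|\Theta|+1)\delta'$. In corollary 3.2(b), the singleton scores can be set to one without changing the rate. We make no claim of efficient computation for $g\ge3$.

## 5 OPTIMALITY AND LIMITS

A *splitting rule* is any randomized function of the two batches that returns disjoint sets $R,T\subseteq D$. It may use the responses, discard records, and know the possible models and learners.

Our lower bounds use the *look-up rule*, which treats one predictor as a key. It returns the response of a training record with the same key, and zero if there is none. We take $Y\equiv1$ and squared loss, so its loss is the indicator of an unseen key.

### 5.1 THE COST OF IRRELEVANT PREDICTORS

**Theorem 5.1 (Rate optimality).** *Fix $\alpha\in(0,1/2)$. Let $n\to\infty$, with $g$ even, $2n/g$ an integer, and $2\log n\le\log p\le n/g$. There are models $\mathrm{CP}(w_j,\mu)$, $j=1,\dots,p$, with $p$ predictors, groups of size at most $g$, expected size $n$ and a common known target law $P$, for which the following holds. Let $\mathbb P_j$ draw both batches from model $j$, and let $\ell^j$ be the loss of the look-up rule keyed on predictor $j$. Every splitting rule satisfies*
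$$\frac1p\sum_{j=1}^p\mathbb P_j\left\{|R|,|T|\ge\alpha n\ \text{ and }\ |\bar\ell^{\,j}_T-P\ell^j_R|\le\frac{\alpha}{250}\sqrt{\frac{g\log p}{n}}\right\}\longrightarrow0.$$

For a fixed test fraction and $L_\theta=\log p$, theorem 2.2 gives error $O(\sqrt{g\log p/n})$ on this family. In the stated range, its rate is therefore minimax among splitting rules, jointly in the sample size, the group size and the number of candidates.

### 5.2 NECESSITY OF THE REFERENCE BATCH

Records can crowd together because they share a source or because $P$ is concentrated there. Bartlett (1964) observed this confounding for point processes. The next result quantifies its effect on assessment, for all estimators and not only for test averages.

**Theorem 5.2 (Value of unlabelled data).** *There is $c>0$ such that, for all large $n$ and all $k\in[0,n/2]$, there are two candidates with $g=2$ and the following property. Take any procedure that chooses $R\subseteq D$ and reports an estimate $\widehat r$ of the risk of the look-up rule. There is a law for which one of the two candidates is correct, the expected batch sizes are within a factor of two of $n$ and $k$, and*
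$$\mathbb P\left\{|R|<n/4\ \text{ or }\ |\widehat r-P\ell_R|\ge c\min\Big(\frac1{\sqrt k},\frac1{\log n}\Big)\right\}\ge\frac13.$$

In these models $P$ is also the law of a development record, which defines the target when $k=0$. Without a reference batch, even two candidates force an error of order $1/\log n$. With $k$ unlabelled records, Posterior Split attains $O(k^{-1/2})$, which is optimal for $\log^2n\le k\le n/2$.

### 5.3 SEPARATION OF NEAR-REPEATED OBSERVATIONS

**Proposition 5.3 (Accurate splits must divide true pairs).** *Fix $\alpha>0$. For large $n$ there is a known model $\mathrm{CP}(w,\mu)$, with $g=2$ and expected size $n$, in which the following hold for the look-up rule.*

*(i) With probability $1-o(1)$, every split with $|R|\ge n/4$, $T\ne\varnothing$ and no key shared between $R$ and $T$ overstates the risk by at least $1/128$.*

*(ii) Suppose that a splitting rule achieves $|R|\ge n/4$, $|T|\ge\alpha n$ and $|\bar\ell_T-P\ell_R|\le1/256$ with probability at least $1/2$. Then the expected number of true pairs that it divides between $R$ and $T$ is at least $c\alpha^2n$, for an absolute constant $c>0$.*

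In the same model, proposition 2.1 reproduces the law of a split by source exactly. The number of duplicates that cross a split is thus not, by itself, a measure of its bias.

## 6 CONCLUSION

Leakage from hidden near-duplicates can be controlled without finding the duplicates. A sampled grouping, with its geometry chosen against an unlabelled batch, supports assessment and selection for arbitrary learners. Its assessment rate is optimal among splitting rules.

The guarantee requires some candidate to fit, and it concerns models fitted on $R$ rather than refits on all of $D$. When sources both overlap heavily and share response noise, only the general bound of proposition 3.1(iii) applies, and it need not be small. That case and efficient sampling for larger groups remain open. We report no experiments.

## A PROOFS

### A.1 KNOWN SCORE

Under $\mathrm{CP}(w,\mu)$, list the groups by size, in random order within each size. An outcome with $n_j$ groups of size $j$ and $N$ records has density
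$$e^{-\|w\|_\mu}\prod_Bw(x_B)\Big/\prod_jn_j!\,(j!)^{n_j}$$
with respect to $\mu^{\otimes N}$. Now renumber the records uniformly at random. A given partition of $[N]$ with these block sizes arises from $\prod_jn_j!(j!)^{n_j}$ of the $N!$ numberings. The records and their true partition $\pi$ therefore have joint density
$$\frac{e^{-\|w\|_\mu}}{N!}\prod_{B\in\pi}w(x_B).\tag{8}$$

Thus (2) is the conditional law of the true partition given the records, whatever $\mu$ is. The sampled blocks consequently form a Poisson process with the same law as the true groups. Independent marking divides it into independent Poisson processes with scores $w-\rho v$ and $\rho v$. This proves proposition 2.1. □

### A.2 ASSESSMENT AND SELECTION

**Lemma A.1 (Test sums).** *Suppose that $\theta_*\in\Theta$ satisfies (5) with the event $E$. Let $h:\mathcal Z\to[-1/(4g),1/(4g)]$ be determined by the unordered training records and an independent seed. For every $t>0$,*
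$$\mathbb P\Big(E\cap\Big\{\sum_{i\in T}h(Z_i)>m(Ph+5gPh^2)+\kappa+2L_{\theta_*}+2t\Big\}\Big)\le2e^{-t}.$$

*Proof.* Condition on the seed. Put $\tilde h=h+2gh^2$, write $h(S)=\sum_{i\in S}h(Z_i)$ and likewise for $\tilde h$, and define
$$A_1=h(T)-\rho\tilde h(U),\qquad A_2=\rho\tilde h(U)-m(Ph+5gPh^2).$$

*Step 1: one block.* For $|x|\le1/4$, the bound $\cosh y\le e^{y^2/2}$ gives
$$e^x+e^{-x-2x^2}=2e^{-x^2}\cosh(x+x^2)\le2\exp\{-x^2+x^2(1+x)^2/2\}\le2.$$
By convexity, $e^{-\rho y}\le1-\rho+\rho e^{-y}$ for every real $y$. Hence $\rho e^x+e^{-\rho(x+2x^2)}\le1+\rho$.

For a block $B$ of at most $g$ records, $x=h(B)$ satisfies $|x|\le1/4$, and Cauchy–Schwarz gives $\tilde h(B)\ge x+2x^2$. Therefore
$$\rho e^{h(B)}+e^{-\rho\tilde h(B)}\le1+\rho.\tag{9}$$

*Step 2: one candidate.* Fix $W$ and any candidate $\theta=(w,v)$ with $G_{w+v}([N])>0$. Let $s_\theta(T\mid S)$ be the probability that the $\theta$-split of $[N]\setminus S$ has test set $T$. For an ordered partition $(R,T,S)$ of $[N]$, with empty parts allowed, (2) and (3) give
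$$q_\theta(S)\,s_\theta(T\mid S)=\frac{G_{w-\rho v}(R)\,G_{\rho v}(T)\,G_v(S)}{G_{w+v}([N])}.$$
Fix $R$, which fixes $h$, and let $C=[N]\setminus R$. By (9),
$$\sum_{T\sqcup S=C}G_{\rho v}(T)G_v(S)\,e^{h(T)-\rho\tilde h(S)}=\sum_{\pi\text{ of }C}\ \prod_{B\in\pi}v(X_B)\big\{\rho e^{h(B)}+e^{-\rho\tilde h(B)}\big\}\le G_{(1+\rho)v}(C).$$
Summing over $R$ and using (1) yields
$$\sum_{S,T}q_\theta(S)\,s_\theta(T\mid S)\,e^{h(T)-\rho\tilde h(S)}\le1.\tag{10}$$
This also holds when $q_\theta\equiv0$. It involves no assumption on the law of the data.

*Step 3: the selected candidate.* Let $\theta(S)$ be the candidate that (4) selects when $U=S$. By definition,
$$q_{\theta_*}(S)\,e^{L_{\theta(S)}}\le e^{2L_{\theta_*}}e^{-L_{\theta(S)}}q_{\theta(S)}(S).$$
Given $W$ and $U$, the split is independent of $E$. Using (5), then the last display, and then (10), we obtain
$$\begin{aligned}
\mathbb E\big[\mathbf 1_Ee^{A_1+L_{\widehat\theta}}\mid W\big]
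&\le e^\kappa\sum_{S,T}q_{\theta_*}(S)\,e^{L_{\theta(S)}}s_{\theta(S)}(T\mid S)\,e^{h(T)-\rho\tilde h(S)}\\
&\le e^{\kappa+2L_{\theta_*}}\sum_{\theta\in\Theta}e^{-L_\theta}\sum_{S,T}q_\theta(S)s_\theta(T\mid S)\,e^{h(T)-\rho\tilde h(S)}\\
&\le e^{\kappa+2L_{\theta_*}}.
\end{aligned}\tag{11}$$

*Step 4: the reference batch.* First take a deterministic $h$. Since $|\tilde h|\le\frac32|h|$, a true reference group $B$ gives a value $y=\rho\tilde h(B)$ with
$$|y|\le\tfrac38,\qquad y^2\le\tfrac94\rho g\sum_{i\in B}h(Z_i)^2.$$
Let $\nu$ be the expected number of reference groups. Whether that number is fixed or Poisson,
$$\log\mathbb Ee^{\rho\tilde h(U)}\le\nu\,\mathbb E(e^y-1)\le\nu\,\mathbb E(y+y^2)\le\rho k\big(Ph+\tfrac{17}4gPh^2\big).$$
Hence $\mathbb Ee^{A_2}\le1$ for deterministic $h$.

Now realize the algorithm by drawing a $\theta$-split of $D$ for every $\theta$, and returning the one indexed by $\widehat\theta$. For each fixed $\theta$, the unordered training records are independent of the reference records. The corresponding variable $A_{2,\theta}$ thus satisfies $\mathbb Ee^{A_{2,\theta}}\le1$, and
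$$\mathbb Ee^{A_2-L_{\widehat\theta}}\le\sum_\theta e^{-L_\theta}\,\mathbb Ee^{A_{2,\theta}}\le1.\tag{12}$$

Apply Markov's inequality to (11) and (12). On $E$, outside an event of probability $2e^{-t}$, we have both $A_1+L_{\widehat\theta}\le\kappa+2L_{\theta_*}+t$ and $A_2-L_{\widehat\theta}\le t$. Adding these inequalities proves the lemma. □

*Proof of theorem 2.2(a).* Take $t=\log(8/\delta)$, so that $\kappa+2L_\theta+2t=m\varepsilon^2/g$. Apply the lemma to the four functions
$$h=\pm(\varepsilon/g)(\ell_R-P\ell_R),\qquad h=\pm\varepsilon/(2g).$$
The variance of $\ell_R$ under $P$ is at most $1/4$. With probability at least $1-\eta-\delta$, it follows that
$$\Big|\sum_{i\in T}\{\ell_R(Z_i)-P\ell_R\}\Big|\le\tfrac94m\varepsilon,\qquad\big||T|-m\big|\le\tfrac92m\varepsilon.$$
Since $\varepsilon\le1/10$, we have $|T|\ge m/2$, and (6) follows. □

*Proof of theorem 2.2(b).* Let $j_*$ minimize $\mathcal E_j$. This index is determined by the training records and the seeds. Put $c=\gamma/(2+\gamma)$, $\lambda=c/(40g)$ and
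$$h_j(x,y)=\lambda\{(y-f_{j_*}(x))^2-(y-f_j(x))^2\}.$$
Then $|h_j|\le\lambda$ and $Ph_j=\lambda(\mathcal E_{j_*}-\mathcal E_j)$, while
$$Ph_j^2\le4\lambda^2P(f_j-f_{j_*})^2\le8\lambda^2(\mathcal E_j+\mathcal E_{j_*}).$$
Apply the lemma to each $h_j$ with $t=\log(2M/\delta)$. Since $h_{\widehat\jmath}(T)\ge0$, with probability at least $1-\eta-\delta$,
$$(1-c)\,\mathcal E_{\widehat\jmath}\le(1+c)\,\mathcal E_{j_*}+\frac{\kappa+2L_\theta+2t}{m\lambda}.$$
Finally, $(1+c)/(1-c)=1+\gamma$ and $1/\{\lambda(1-c)\}=20g(2+\gamma)^2/\gamma\le180g/\gamma$. □

### A.3 LEVELS OF FIT

*Proof of proposition 3.1.* (i) Sum (8) over partitions in each batch, and interleave the batches at random. The pair $(W,U)$ has density $e^{-\|w\|_\mu-\|v\|_\mu}G_w([N]\setminus S)G_v(S)/N!$ at $U=S$. By (1), the conditional law of $U$ given $W$ is $q_\theta$.

(ii) Let $f$ be the density of the law of $W$ with respect to its law under the cluster model. By (i), $\mathbb P(U=S\mid W)\le e^cq_\theta(S)/f(W)$. Take $E=\{f(W)\ge\eta\}$. Its complement has probability at most $\eta$.

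(iii) Let $\iota$ be the value of $\log\{\mathbb P(U=S\mid W)/q_\theta(S)\}$ at $S=U$. Then $\mathbb E\iota=\mathcal K$ and $\mathbb Ee^{-\iota}\le1$, so $\mathbb E\iota_+\le\mathcal K+1$. Take $E=\{\iota\le(\mathcal K+1)/\eta\}$ and apply Markov's inequality.

(iv) Let $E$ be the stated event, intersected with the event that there are at most $6n$ sources. The number of sources is Poisson with mean at most $2n$, so the latter event fails with probability at most $e^{2n(e-1)-6n}\le e^{-2n}$.

Condition on $W$ and the true partition, which together determine $E$. The sources are then assigned to the two batches by independent fair coins. Call a source *isolated* if none of its records is related to a record of another source. Let $I$ be the number of isolated sources, and let $S_0$ be the set of all remaining records. Every possible value $S$ of $U$ has conditional probability at most $2^{-I}$.

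On $E$, the probability $q_\theta(S)$ factors over the isolated sources and $S_0$. An isolated source $B$ has at most $g^g$ partitions, so its factor is
$$\frac{G_w(B)}{G_{2w}(B)}\ge\frac{b^{|B|-1}}{2b^{|B|-1}+(2g)^gb^{|B|-2}}\ge\frac12e^{-1/(2n)}.$$
The factor for $S_0$ has numerator at least one, from the true partition, and denominator at most $(2bd)^d$. Hence $q_\theta(S)\ge2^{-I}e^{-3}(2bd)^{-d}$. Averaging over the true partition gives (5). □

*Proof of corollary 3.2.* If $w\le w'$, then (8) shows that
$$\frac{d\,\mathrm{CP}(w,\mu)}{d\,\mathrm{CP}(w',\mu)}\le\exp\{\|w'\|_\mu-\|w\|_\mu\}.\tag{13}$$
We construct a finite set of upper approximations $w'$ and use the candidates $(w',w')$.

(a) Round the entries of $\Omega$ down to multiples of $1/(2an)$. For each nonzero $b_j$, round $\log b_j$ up to a multiple of $1/(2n)$. On a block $B$,
$$w\le w'\le we^{|B|/n}\le w(1+2|B|/n).$$
The expected number of records is $n$, so $\|w'\|_\mu-\|w\|_\mu\le2$. Thus proposition 3.1(ii) holds with $c=4$. There are at most $p^a(2an\Gamma+1)^a(4n\log\Gamma+3)^g$ rounded scores.

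(b) Let $\mu$ be Lebesgue measure on $[0,1]^p$ combined with the conditional law of $Y$. Cover $[e^{-n},1/4]$ by at most $3an^2$ subintervals $[r_-,r_+]$ with $r_+/r_-\le e^{1/(3an)}$. For each subinterval and each set $A$ of $a$ coordinates, define a score on pairs by
$$w'(x,x')=\frac{n\,\mathrm{vol}\{z\in[r_-,1-r_-]^a:\ \|z-x_A\|_\infty\le r_+,\ \|z-x'_A\|_\infty\le r_+\}}{(1-2r_+)^a(2r_-)^{2a}}.$$
For the true $A$ and $r\in[r_-,r_+]$, this dominates the score $w$ equal to $n$ times the pair density, which has $\|w\|_\mu=n/2$. Since $(1-2r_-)/(1-2r_+)\le r_+/r_-$,
$$\|w'\|_\mu\le(n/2)(r_+/r_-)^{3a}\le n/2+1.$$
A batch is $\mathrm{CP}(w,\mu)$ conditioned to contain $n/2$ pairs, an event of probability at least $1/(e\sqrt{n/2})$. By (13), proposition 3.1(ii) holds with $c=4+\log n$. Giving singletons the score one would add only 2 to $c$.

In both cases $c+\log|\Theta|=O(H)$. Apply theorem 2.2(a) with $\eta=\delta/2$ and with $\delta/2$ in place of $\delta$. If $\varepsilon>1/10$, the claimed bound is trivial for large enough $C$. □

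### A.4 RATE OPTIMALITY

The lower bounds share one count distribution. For $0<s\le1/4$, let $\mathsf h_s$ be the law of $\mathrm{Poi}(1/2-s)+2\,\mathrm{Poi}(s/2)$, with independent terms. Its generating function is $\exp\{(z-1)/2+s(z-1)^2/2\}$. This gives the identity of Kemp & Kemp (1966):
$$\mathsf h_s(i)=\mathbb E\big[e^{-\Lambda}\Lambda^i/i!\big],\qquad\Lambda\sim N(1/2,s).\tag{14}$$
If $\Lambda'$ is an independent copy of $\Lambda$, Fubini's theorem yields
$$\sum_i\frac{\mathsf h_s(i)^2}{e^{-1/2}2^{-i}/i!}=\mathbb Ee^{2(\Lambda-1/2)(\Lambda'-1/2)}=(1-4s^2)^{-1/2}.\tag{15}$$

*Proof of theorem 5.1.* Put $n_0=2n/g$, $K=2n_0$ and $s=\frac18\sqrt{\log p/n_0}$. Then $s\le1/8$ and $n_0s^2\to\infty$.

In model $j$, a batch has $\mathrm{Poi}(n_0(1-2s))$ single rows and $\mathrm{Poi}(n_0s)$ pairs of rows in $[K]^p$. All entries are independent and uniform, except that the two rows of a pair share entry $j$. Each row is repeated $g/2$ times to form records. A source consists of the copies of a single row or of a pair. This is a cluster model with respect to counting measure, and $P$ is uniform.

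Let $\mathbb P_0$ denote the same construction with $s=0$. We give the splitting rule the rows of each batch, in random order, together with the identity of their copies. Let $N$ and $N'$ be the numbers of rows in $D$ and $U$.

*Step 1: reduction to a split that ignores the entries.* Let $c_j$ be column $j$ of both batches. Under $\mathbb P_j$, the $2K$ counts of the keys in this column are iid $\mathsf h_s$. Under $\mathbb P_0$, they are iid $\mathrm{Poi}(1/2)$. Given these counts, the two laws agree. Hence $d\mathbb P_j/d\mathbb P_0=F(c_j)$ for a function $F$ that does not depend on $j$. By (15),
$$\mathbb E_0F^2=(1-4s^2)^{-2n_0}\le e^{16n_0s^2}=p^{1/4}.$$

For a split $\sigma$, let $\psi(\sigma,c_j)$ be the indicator of the event in the theorem. If the rule returns $\widehat\sigma$, the quantity to be bounded is
$$\mathbb E_0\,\frac1p\sum_jF(c_j)\,\psi(\widehat\sigma,c_j).$$
Given $(N,N')$, the columns are iid under $\mathbb P_0$, and there are $3^{gN/2}$ splits. We use symmetrization and the sub-Gaussian maximal inequality (Boucheron et al., 2013). For $Q$ functions bounded in absolute value by $F$, these bound the expected largest excess of a sample mean over its expectation by $2\sqrt{2\log Q\cdot\mathbb EF^2/p}$.

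Apply this bound conditionally, and then use Cauchy–Schwarz and $\mathbb E_0(gN/2)=n$. The quantity to be bounded is at most
$$\mathbb E_0\max_\sigma\mathbb E_0[F(c_1)\psi(\sigma,c_1)\mid N,N']+2\sqrt{2\log3\cdot np^{-3/4}}.$$
The second term is at most $3n^{-1/4}$, because $p\ge n^2$. The first is the success probability, under $\mathbb P_1$, of a split that depends only on $(N,N')$.

*Step 2: such a split is optimistic.* Condition on $N$, $N'$ and the number $N_2$ of pairs in $D$. With probability tending to one, $N\le1.2n_0$ and $N_2\ge n_0s/2$. The split is now fixed, and we may assume that $|R|,|T|\ge\alpha n$.

Let $t_i\le g/2$ be the number of test copies of row $i$. Let $I$ be the set of rows with a training copy, so that $|I|\ge\alpha n_0$. The pairs form a uniform random matching with $N_2$ edges. Define
$$\Xi=\sum_{\text{pairs }\{i,i'\}}\big(t_i\mathbf 1_{i'\in I}+t_{i'}\mathbf 1_{i\in I}\big),\qquad\Sigma=\sum_{i\ne i'}t_i\mathbf 1_{i'\in I}\ge|T|(|I|-1).$$
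Each summand of $\Xi$ is at most $g$ and has mean $2\Sigma/\{N(N-1)\}$. The product of two distinct summands has mean at most $4\Sigma^2/\{N(N-1)(N-2)(N-3)\}$. For large $n$, therefore,
$$\mathbb E\Xi\ge\frac{\alpha s|T|}2,\qquad\frac{\operatorname{Var}\Xi}{(\mathbb E\Xi)^2}\le\frac g{\mathbb E\Xi}+O(1/N)\le\frac4{\alpha^2n_0s}+O(1/N)\to0.$$
Thus $\Xi\ge\alpha s|T|/4$ with probability tending to one.

Condition further on the matching and on the keys of the sources represented in $R$. The population accuracy is then a fixed number $V\le N/K\le0.6$. At least $\Xi$ test records belong to these sources, and they are predicted correctly. Every other source has an independent uniform key and is predicted correctly with probability $V$.

The test accuracy therefore has conditional mean at least $V+0.4\,\Xi/|T|\ge V+\alpha s/10$. Its conditional variance is at most $g/(4|T|)=o(s^2)$. So it exceeds $V+\alpha s/20$ with probability tending to one. Since $\alpha s/20>(\alpha/250)\sqrt{g\log p/n}$, the success probability tends to zero. □

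### A.5 NECESSITY OF THE REFERENCE BATCH

*Proof of theorem 5.2.* Let $\mathcal X=[K]$ with $K=2n$. Put $\gamma=k/n$ and $s=c_0\min(k^{-1/2},1/\log n)$, where $c_0\le1/128$ is a small absolute constant. Then $s\to0$ and $ns\to\infty$. Let $N_x$ and $N'_x$ count the key $x$ in $D$ and $U$. These counts determine the observations. Below, $C$ denotes absolute constants.

*Model 1 (duplicates).* Let $\mu$ be counting measure, with
$$w(x)=\tfrac12-s,\qquad w(x,x')=s\mathbf 1\{x=x'\},\qquad v(x)=\gamma/2,$$
and $v=0$ on pairs. The counts $N_x\sim\mathsf h_s$ and $N_x'\sim\mathrm{Poi}(\gamma/2)$ are all independent, and $P$ is uniform.

*Model 0 (no duplicates).* Let $w(x)=1$ and $v(x)=\gamma$, with both scores zero on pairs. Draw the baseline at random, as $\mu(x)=1/2+\xi_x$. Here the $\xi_x$ are iid $N(0,s)$ variables conditioned on $|\xi_x|\le1/4$. Then $P$ is proportional to $\mu$.

*Step 1: the observations have nearly the same law.* The event removed by the conditioning has probability $\tau\le2e^{-1/(32s)}$. By (14) and Cauchy–Schwarz, the two laws of $N_x$ differ in $\ell_1$ norm by at most
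$$\tau+\mathbb E\big[e^{|\Lambda|-\Lambda};\ |\Lambda-\tfrac12|>\tfrac14\big]\le C\sqrt\tau\le Cn^{-2}.$$
The two laws of $(N_x)_x$ are therefore within $o(1)$ in total variation.

In model 0, the law of $N'_x$ given $N_x$ is a Poisson mixture. Let $\xi,\xi'$ be independent draws from the posterior of $\xi_x$ given $N_x$. The $\chi^2$ divergence of this mixture from $\mathrm{Poi}(\gamma/2)$ is
$$\mathbb E[e^{2\gamma\xi\xi'}\mid N_x]-1\le2\gamma\,\mathbb E[\xi_x\mid N_x]^2+4\gamma^2\,\mathbb E[\xi_x^2\mid N_x]^2.\tag{16}$$
By Jensen's inequality, the last square has mean at most $\mathbb E\xi_x^4\le3s^2$.

The likelihood of $N_x=i$ is proportional to $l_i(\xi)=(1+2\xi)^ie^{-\xi}$. Since $\xi_x$ is symmetric,
$$|\mathbb E[\xi_x\mid N_x=i]|=\frac{|\mathbb E\,\xi_x\{l_i(\xi_x)-l_i(0)\}|}{\mathbb E\,l_i(\xi_x)}\le\frac{s\,e^{1/4}(2i+1)(3/2)^i}{e^{-1/4}/2}\le Cs\,2^i.$$
Also $\mathbb E4^{N_x}\le e^{9/4}$. Thus (16) has mean at most $C\gamma s^2$.

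Summing over keys, the conditional Kullback–Leibler divergence of the reference counts is at most $Cks^2\le Cc_0^2$. Choose $c_0$ small. By Pinsker's inequality and the triangle inequality, the two laws of the observations are then within $1/10$ in total variation for large $n$.

*Step 2: the risks differ.* Let $\mathcal A$ be the set of training keys. The risk is $1-P(\mathcal A)$, and in model 1 we have $P(\mathcal A)=|\mathcal A|/K$.

In both models $\mathbb EN_x^2\le3/4+s\le1$, and the fourth moments are bounded. Hence $\sum_xN_x^2\le4n$ with probability $1-o(1)$. On this event, Cauchy–Schwarz gives
$$|R|\ge n/4\quad\Longrightarrow\quad|\mathcal A|\ge|R|^2\Big/\sum_xN_x^2\ge n/64.\tag{17}$$

In model 0,
$$P(\mathcal A)-\frac{|\mathcal A|}K=\frac{\sum_{x\in\mathcal A}\xi_x-(|\mathcal A|/K)\sum_x\xi_x}{\sum_x(1/2+\xi_x)}.\tag{18}$$
Given the observations and the procedure's seed, $\mathcal A$ is fixed and the $\xi_x$ are independent. The posterior of $\xi_x$ tilts the prior by $(1/2+\xi)^ie^{-\beta\xi}$, where $i=N_x+N'_x$ and $\beta=1+\gamma\le3/2$. Its mean increases with $i$, and $i\ge1$ on $\mathcal A$. By symmetry of the prior, the mean at $i=1$ is
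$$\frac{\mathbb E[\xi_x^2\cosh\beta\xi_x-\frac12\xi_x\sinh\beta\xi_x]}{\mathbb E[(\frac12+\xi_x)e^{-\beta\xi_x}]}\ge\frac{(1-\beta/2)\,\mathbb E\xi_x^2}{\frac34e^{3/8}}\ge\frac s9.$$
Here we used $u\sinh u\le u^2\cosh u$, and $\mathbb E\xi_x^2\ge s/2$ for large $n$.

The sum $\sum_x\xi_x$ has second moment at most $Ks$. So does the deviation of $\sum_{x\in\mathcal A}\xi_x$ from its conditional mean. Both are therefore $o_P(ns)$. The denominator of (18) is at most $3n/2$. By (17), outside an event of probability $o(1)$, the condition $|R|\ge n/4$ implies
$$P(\mathcal A)\ge|\mathcal A|/K+s/1000.$$

*Step 3: conclusion.* Consider the observable event
$$B=\big\{|R|\ge n/4,\ \ |\widehat r-1+|\mathcal A|/K|<s/2000\big\},$$
and take $c=c_0/2000$. If $B$ has probability at most $2/3$ in model 1, that model proves the theorem. Otherwise $B$ has probability above $1/2$ in model 0, by step 1. By step 2, the error there is at least $s/2000$ with probability at least $1/3$. The same then holds for some fixed value of $\mu$. □

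### A.6 DIVIDED PAIRS

*Proof of proposition 5.3.* Use the development law of model 1 in appendix A.5, with $s=1/4$. By (17), with probability $1-o(1)$, every training set of size at least $n/4$ has population accuracy $|\mathcal A|/K\ge1/128$. A split with no shared key has test accuracy zero, which proves (i).

For (ii), let $T_x$ count the test records with key $x$. The number of correct test predictions is $J=\sum_{x\in\mathcal A}T_x$. By the hypothesis and (17), $J\ge\alpha n/256$ with probability at least $1/2-o(1)$. Hence $\mathbb EJ\ge\alpha n/600$ for large $n$.

Given the observations and the split, the true partition still has law (2). At a key with $i$ records, it is a random matching with edge weight $s/(1/2-s)^2=4$. The weighted count $z_i$ of matchings satisfies
$$z_0=z_1=1,\qquad z_i=z_{i-1}+4(i-1)z_{i-2}.$$
This sequence is nondecreasing, so $z_{i-1}\le\{1+4(i-2)\}z_{i-2}$, and hence $z_i\le8iz_{i-2}$ for $i\ge2$. Any two specified records at this key therefore form a true pair with probability $4z_{i-2}/z_i\ge1/(2i)$.

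Let $\Delta$ be the number of true pairs divided between $R$ and $T$. Every key in $\mathcal A$ has a training record, so
$$\mathbb E\Delta\ge\frac12\,\mathbb E\sum_{x\in\mathcal A}\frac{T_x}{N_x}.$$
By Cauchy–Schwarz, $T_x\le N_x$ and $\mathbb EN_x^2=1$,
$$(\mathbb EJ)^2\le\mathbb E\sum_{x\in\mathcal A}\frac{T_x}{N_x}\cdot\mathbb E\sum_xN_x^2\le4n\,\mathbb E\Delta.$$
Thus $\mathbb E\Delta\ge\alpha^2n/1200^2$. □
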